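\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\est}{\widehat{\theta}}
\newcommand{\LL}{\mathscr{L}}
\newcommand{\UU}{\mathscr{U}}
\newcommand{\eps}{\varepsilon}

\title{\bf The Sharp Cost of Multiple Stages in the Inclusion Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen's inclusion principle bounds each one-sided error probability of an $s$-stage random interval by $s\alpha$, where $\alpha$ is the level imposed on the exact tail probabilities at every stage. We find the sharp replacement for the factor $s$ when the estimators are monotone functions of sums of i.i.d.\ variables. If the last sample size is at most a fixed multiple $R>1$ of the first, the worst error probability over all families of distributions, sample sizes and stopping rules is
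\[
(1+o(1))\,s\alpha\,\bigl(1-\alpha^{(\ln R)/s}\bigr)\qquad\text{as }\alpha\to0,
\]
uniformly in $s$. Gamma distributions of small shape are least favorable. We also prove the finite-sample bound $\alpha\,[e-1+e\ln(1/\alpha)\ln R]$, which holds for any number of stages. No moment or regularity condition is needed.
\end{abstract}

\section{Introduction}

Estimating a parameter with a guaranteed level of confidence is a basic problem of statistics. When the data are collected in stages, the sample size depends on the observations, and a guarantee proved for a fixed sample size no longer applies. Chen \cite{Chen} developed a general way to restore it, called the \emph{inclusion principle}: sampling may stop only when the reported interval contains the exact confidence interval of the current stage. His main coverage result \cite[Theorem 2]{Chen} states that, if the exact limits at stage $\ell$ have one-sided level $\alpha_\ell$, then each one-sided error probability is at most $\sum_\ell\alpha_\ell$. This bound charges the same amount for a stage that adds one observation as for a stage that doubles the sample. For schemes with many stages it is of little use, and the coverage has to be computed separately for each family and stopping rule \cite{Chen,ChenChen}.

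Two kinds of earlier results go beyond the union bound. The first kind is asymptotic. Repeated significance tests, studied numerically in \cite{AMR}, have accurate approximations for normal data and for a fixed regular exponential family \cite{MS,Sieg85,Wood}. These approximations are not uniform in the distribution.

The second kind uses exponential martingales. It includes confidence sequences \cite{DR,HRMS}, Chen's later stopping rules \cite{Chen12}, and bounds for generalized likelihood ratio tests \cite{SRR}. The result closest to ours is due to Garivier \cite[Theorem 1]{Gar}. With $I$ the Cram\'er rate function, it states that
\begin{equation}\label{gar}
\Pr\{nI(\overline X_n)\ge L\text{ for some }n\le N\}\le 2e\lceil L\ln N\rceil e^{-L}.
\end{equation}
He also covers martingale differences, and gains a factor of order $\sqrt L$ when $I$ is log-concave. However, (\ref{gar}) concerns the event that the \emph{Chernoff bound} on a tail probability falls below $e^{-L}$. The inclusion principle needs the larger event that the \emph{tail probability itself} does so. The ratio of the Chernoff bound to the tail probability is unbounded over distributions, so (\ref{gar}) does not give a general bound for this event.

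In this paper we work with the exact tail probabilities. We keep Chen's stopping condition and assume that the estimators are monotone functions of sums of i.i.d.\ variables. Write $L=\ln(1/\alpha)$ for a common level $\alpha$, and let $n_1<\dots<n_s$ be the sample sizes. Our results are the following.
\begin{description}
\item[(I):] Each one-sided error probability is at most $\alpha[e-1+eL\ln(n_s/n_1)]$. A more general bound allows unequal levels and infinitely many stages.
\item[(II):] Among schemes with $s$ stages and $n_s/n_1\le R$, the worst error probability is asymptotically $s\alpha(1-R^{-L/s})$. For $s$ much larger than $L$ this is the classical value $\alpha L\ln R$ for normal data. Thus, to first order, no distribution pays more for continuous monitoring than the normal distribution.
\item[(III):] For given sample sizes, the role of $s$ is taken by the \emph{effective number of stages}
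\[
s^*=1+\sum_{\ell=2}^s\bigl[1-(n_{\ell-1}/n_\ell)^L\bigr].
\]
The worst error probability is always of order $\min\{1,\alpha s^*\}$. It is asymptotic to $\alpha s^*$ for regularly spaced stages, under the conditions of Corollary~\ref{cor}.
\end{description}

Section 2 states the general results. Section 3 applies them to a binomial parameter, and Section 4 concludes. All proofs of theorems are in the Appendices.

We write $x^+=\max\{x,0\}$ and $\ln^+x=(\ln x)^+$. The expectation of $Z$ restricted to an event $A$ is $\E[Z;A]$. We shall use the functions
\[
\psi(h)=h\ln h-h+1\quad(h\ge0),\qquad\qquad g(k,K)=k\,(1-e^{-K/k})\quad(k\ge1,\ K\ge0),
\]
with $\psi(0)=1$ and $g(0,K)=0$.

\section{General Theory}

\subsection{Sampling Schemes}

Let $X_1,X_2,\dots$ be i.i.d.\ with a distribution indexed by $\theta\in\Theta\subseteq\mathbb R$. A scheme has $s\le\infty$ stages with deterministic sample sizes $n_1<n_2<\cdots$ and levels $\alpha_\ell\in(0,1)$. These levels are denoted by $\zeta\delta_\ell$ in \cite{Chen}. At stage $\ell$, the first $n_\ell$ observations determine an estimator $\est_\ell$, limits $\LL_\ell$ and $\UU_\ell$, and the decision whether to stop. The limits at termination are denoted by $\LL$ and $\UU$. For $\theta\in\Theta$, put
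\[
F_\ell(z,\theta)=\Pr\{\est_\ell\le z\mid\theta\},\qquad G_\ell(z,\theta)=\Pr\{\est_\ell\ge z\mid\theta\}.
\]
By convention, $(F_\ell,G_\ell)$ equals $(1,0)$ when $\theta$ lies to the left of $\Theta$, and $(0,1)$ when it lies to the right. The hypotheses of \cite[Theorem 2]{Chen} are as follows.
\begin{enumerate}
\item[(i)] Each $\est_\ell$ is a unimodal-likelihood estimator: the likelihood of the first $n_\ell$ observations is non-decreasing for $\theta\le\est_\ell$ and non-increasing for $\theta\ge\est_\ell$.
\item[(ii)] $\LL_\ell\le\est_\ell\le\UU_\ell$ for every $\ell$.
\item[(iii)] Sampling stops at stage $\ell$ only if $F_\ell(\est_\ell,\UU_\ell)\le\alpha_\ell$ and $G_\ell(\est_\ell,\LL_\ell)\le\alpha_\ell$.
\item[(iv)] Sampling stops at one of the stages with probability one.
\end{enumerate}
We add one hypothesis.
\begin{enumerate}
\item[(v)] For some measurable real function $T$, each $\est_\ell$ is a non-decreasing function of $\sum_{i=1}^{n_\ell}T(X_i)$.
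\end{enumerate}
Hypothesis (v) holds for sample means, and so covers the usual estimator of the mean in every one-parameter exponential family. It also covers multistage inverse binomial sampling: take the $X_i$ to be the waiting times between successes, and $T(x)=-x$.

Some additional hypothesis is necessary, because under (i)--(iv) alone Chen's bound is attained. To see this, let the $X_i$ be uniform on $[\theta-\frac12,\theta+\frac12]$, with $s<\infty$, $n_1\ge2$ and $\sum_\ell\alpha_\ell\le1$. Choose disjoint events $C_\ell$, determined by $X_1-X_2$, with probabilities $\alpha_\ell$. Let $\est_\ell=\min_{i\le n_\ell}X_i+\frac12$ on $C_\ell$, and $\est_\ell=\max_{i\le n_\ell}X_i-\frac12$ elsewhere. Then (i) holds, $G_\ell(z,z)=\alpha_\ell$ and $F_\ell(z,z+1)=0$. Take $\LL_\ell=\est_\ell$ and $\UU_\ell=\est_\ell+1$. Stop at stage $\ell$ on $C_\ell$, and at stage $s$ if no $C_\ell$ occurs. Then $\Pr\{\LL\ge\theta\mid\theta\}=\sum_\ell\alpha_\ell$.

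\subsection{A Finite-Sample Bound on the Coverage Probability}

For $\ell\ge2$, define
\[
t_\ell=\ln\frac1{\alpha_\ell}\,\ln\frac{n_\ell}{n_{\ell-1}}.
\]
When $s$ is finite and all levels equal $\alpha$, we also write
\[
L=\ln\frac1\alpha,\qquad R=\frac{n_s}{n_1},\qquad a_1=1,\qquad a_\ell=1-e^{-t_\ell}\ \ (\ell\ge2),\qquad s^*=\sum_{\ell=1}^sa_\ell .
\]

\begin{theorem}\label{finite}
Suppose that a scheme satisfies (i)--(v). For every $\theta\in\Theta$ and $b>1$, each of $\Pr\{\LL\ge\theta\mid\theta\}$ and $\Pr\{\UU\le\theta\mid\theta\}$ is at most
\[
B=\frac{b-1}{\ln b}\Bigl[\alpha_1+\sum_{\ell=2}^s(\alpha_\ell-\alpha_{\ell-1})^+\Bigr]+\frac1{\ln b}\sum_{\ell=2}^s\alpha_\ell\min\{b-1,\,b\,t_\ell\}.
\]
Hence $\Pr\{\LL<\theta<\UU\mid\theta\}\ge1-2B$. If $s$ is finite and all levels equal $\alpha$, then the choice $b=e$ gives
\begin{equation}\label{simple}
B\le\alpha\,(e-1+eL\ln R)\qquad\text{and}\qquad B\le4\alpha s^*.
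\end{equation}
\end{theorem}

The proof is in Appendix~\ref{appfinite}. For non-increasing levels we have $B\le\frac{b-1}{\ln b}\sum_\ell\alpha_\ell$, so Chen's bound is the limiting case $b\downarrow1$. As an illustration, let $\alpha=10^{-4}$ and let every sample size from $100$ to $10{,}000$ be a stage. Chen's bound on a one-sided error probability is then $0.99$, while (\ref{simple}) gives $0.012$.

\subsection{The Worst-Case Error Probability}

For a common level $\alpha$ and sample sizes $n_1<\dots<n_s$, let
\[
W=W(\alpha;n_1,\dots,n_s)=\sup\ \max\bigl\{\Pr\{\LL\ge\theta\mid\theta\},\ \Pr\{\UU\le\theta\mid\theta\}\bigr\}.
\]
The supremum is over all families of distributions, all $\theta$, and all schemes that satisfy (i)--(v) with this level and these sample sizes. Thus $W$ is the smallest number that can replace $s\alpha$ in Chen's theorem under (v). We measure the irregularity of the sample sizes by
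\[
V=1+\sum_{\ell=2}^s|a_\ell-a_{\ell-1}|.
\]
Our main result is the following.

\begin{theorem}\label{sharp}
For every $\eps>0$ there are constants $\alpha_0>0$ and $C$, depending only on $\eps$, such that the following statements hold for all $\alpha<\alpha_0$, all finite $s$ and all sample sizes.

(I) $W\le\alpha\,\bigl[(1+\eps)\,s\,(1-R^{-L/s})+C\bigr]$.

(II) $W\le\alpha\,\bigl[(1+\eps)\,s^*+CV\bigr]$.

(III) If $R\le1/\alpha$, then $W\ge(1-\eps)\,\alpha s^*$. This holds even if the supremum is restricted to the estimation of the scale of a Gamma distribution with known shape.
\end{theorem}

Appendix~\ref{appsharp} contains the proof. The upper and lower bounds match in the following sense.

\begin{corollary}\label{cor}
(I) Fix $R_0>1$. As $\alpha\to0$, uniformly in $s\ge1$,
\[
\sup_{n_s\le R_0n_1}W(\alpha;n_1,\dots,n_s)=(1+o(1))\,s\alpha\,\bigl(1-\alpha^{(\ln R_0)/s}\bigr).
\]

(II) Let the sample sizes depend on $\alpha$ so that $R\le1/\alpha$ and $s^*\to\infty$ as $\alpha\to0$. Suppose that $n_\ell/n_{\ell-1}$ is monotone in $\ell$, as it is for arithmetic and geometric progressions. Then $W=(1+o(1))\,\alpha s^*$.
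\end{corollary}

\begin{proof}
The main term in (I) is $\alpha g(s,L\ln R_0)$. For $s\le\sqrt L$ it is uniformly asymptotic to $s\alpha$, and Chen's bound gives the upper estimate. For $s>\sqrt L$, the quantity $g(s,L\ln R_0)$ tends to infinity uniformly, so the constant $C$ in Theorem~\ref{sharp}(I) is negligible. For the lower estimate, take $n_\ell=\lfloor n_1R_0^{(\ell-1)/s}\rfloor$ and let $n_1\to\infty$. Then $s^*\to1+(s-1)(1-R_0^{-L/s})\ge g(s,L\ln R_0)$, and Theorem~\ref{sharp}(III) applies.

In (II) we have $V\le3$, so the claim follows from Theorem~\ref{sharp}(II) and (III).
\end{proof}

For fixed $R_0$, the union bound is therefore asymptotically sharp precisely when $s=o(L)$. When $s/L\to\infty$, the worst case is asymptotic to $\alpha L\ln R_0$. For normal data monitored at every sample size, with $R$ fixed, the two-sided error probability is asymptotic to $2\alpha L\ln R$ as first $n_1\to\infty$ and then $\alpha\to0$ \cite{MS,Sieg85}. In that regime the two-sided bound obtained by doubling ours is sharp as well.

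For arbitrary sample sizes, and without letting $\alpha$ tend to zero, $s^*$ still gives the right order.

\begin{theorem}\label{order}
There is an absolute constant $c>0$ such that, for all $\alpha\le\frac12$, all finite $s$ and all sample sizes,
\[
c\min\{1,\alpha s^*\}\le W\le\min\{1,4\alpha s^*\}.
\]
The lower bound holds already for the mean of a normal distribution with known variance.
\end{theorem}

This is proved in Appendix~\ref{apporder}.

\section{Estimation of a Binomial Parameter}

Consider estimating a binomial parameter $p$ with a margin of absolute error $d\in(0,\frac12)$. Let $\widehat p_\ell$ be the relative frequency at stage $\ell$, and let $\alpha\le1/e$. Stopping Rule (i) of \cite[Section 4.1.1]{Chen} stops as soon as
\[
F_\ell(\widehat p_\ell,\widehat p_\ell+d)\le\alpha\qquad\text{and}\qquad G_\ell(\widehat p_\ell,\widehat p_\ell-d)\le\alpha.
\]
As in \cite{Chen}, take $n_1\ge L/\ln\frac1{1-d}$. Take $n_s=\lceil L/(2d^2)\rceil$, at which size Hoeffding's inequality forces termination. Then $n_1\ge L/(2d)$ and $n_s\le L/d^2$, so $R\le2/d$. By Theorem~\ref{finite}, the final estimator satisfies
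\[
\Pr\{|\widehat p-p|<d\mid p\}\ge1-2\alpha\Bigl(e-1+e\ln\frac1\alpha\,\ln\frac2d\Bigr)\qquad\text{for all }p\in(0,1),
\]
whatever the intermediate stages are. For the fully sequential rule and small $d$, the multiplier of $2\alpha$ in Chen's theorem is about $L/(2d^2)$. Its dependence on $1/d$ thus drops from quadratic to logarithmic.

\section{Conclusion}

For estimators based on i.i.d.\ sums, the cost of a stage in the inclusion principle is governed by its relative size. We have given a finite-sample bound that expresses this, and found the asymptotically exact worst-case one-sided error probability. Sharpness refers to the whole class of schemes; a particular stopping rule, such as that of Section 3, may do better. We have not determined the exact two-sided constant when $s$ is comparable to $\ln(1/\alpha)$, and our proofs do not cover sampling without replacement.

\appendix

\section{Preliminary Results}

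For i.i.d.\ real random variables $Y_1,Y_2,\dots$, write
\[
S_n=Y_1+\dots+Y_n,\qquad\Gamma_n(x)=\Pr\{S_n\ge x\},\qquad p_n=\Gamma_n(S_n).
\]
If the law of $Y_1$ has no atoms, then $\Gamma_n$ is continuous and $p_n$ is uniform on $(0,1)$. In that case, for $0<y<1$, the number $q_n(y)=\min\{x:\Gamma_n(x)\le y\}$ satisfies
\[
\Gamma_n(q_n(y))=y,\qquad\{p_n\le y\}=\{S_n\ge q_n(y)\}.
\]

\subsection{Reduction to a Random Walk}

\begin{lemma}\label{reduce}
Suppose that (i)--(v) hold. Let $k\le s$ be finite, and let $\alpha_\ell<\alpha'_\ell<1$. The probability of stopping within $k$ stages with $\LL\ge\theta$ is at most
\[
\sup\ \Pr\{p_{n_\ell}\le\alpha'_\ell\text{ for some }\ell\le k\},
\]
where the supremum is over all atomless laws of $Y_1$. The same holds with $\UU\le\theta$ in place of $\LL\ge\theta$.
\end{lemma}

\begin{proof}
The first step is Chen's. Integrating the likelihood over $\{\est_\ell\ge z\}$ and using (i), we see that $G_\ell(z,\cdot)$ is non-decreasing on $\Theta\cap(-\infty,z]$. By (ii) and (iii), stopping at stage $\ell$ with $\LL_\ell\ge\theta$ therefore implies $G_\ell(\est_\ell,\theta)\le\alpha_\ell$. This last event has probability at most $\alpha_\ell$. By (v), with $Y_i=T(X_i)$, it has the form $\{S_{n_\ell}\in I_\ell\}$, where $I_\ell$ is empty or is a half-line unbounded above.

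It remains to bound $\Pr\{S_{n_\ell}\in I_\ell\text{ for some }\ell\le k\}$. Empty sets can be ignored. An open half-line is an increasing union of closed ones, so we may assume that $I_\ell=[x_\ell,\infty)$. Add to the $Y_i$ independent variables uniform on $[0,\eta]$, and denote the new sums by $S'_n$. The new law is atomless, and $S_n\le S_n'\le S_n+n\eta$. For small $\eta$ and all $\ell\le k$,
\[
\Pr\{S'_{n_\ell}\ge x_\ell\}\le\Pr\{S_{n_\ell}\ge x_\ell-n_\ell\eta\}\le\alpha'_\ell.
\]
Thus $S_{n_\ell}\in I_\ell$ implies that the value of $p_{n_\ell}$ for the new walk is at most $\alpha'_\ell$. For the upper limit, use $F_\ell$ and $Y_i=-T(X_i)$.
\end{proof}

Our upper bounds are continuous in the levels, and the case $s=\infty$ follows by letting $k\to\infty$. It therefore suffices to prove them for
\begin{equation}\label{cross}
\Pr\{p_{n_\ell}\le\alpha_\ell\text{ for some }\ell\le s\},
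\end{equation}
with $s$ finite. From now on the law of $Y_1$ is atomless.

\subsection{Entropy Inequalities}

The next lemma is an instance of Han's inequality \cite{Han} for relative entropy. We include the short proof.

\begin{lemma}\label{entropy}
Let $m<n$ and $y=\Gamma_n(x)>0$, and put $H=\Gamma_m\bigl(x-(S_n-S_m)\bigr)/y$. Then $\E H=1$ and
\[
\E\psi(H)=\E[H\ln H]\le\ln\frac nm\,\ln\frac1y.
\]
\end{lemma}

\begin{proof}
Let $\nu$ be the law of $Y_1$, and let $\mu$ be the conditional law of $(Y_1,\dots,Y_n)$ given $S_n\ge x$. The law $\mu$ is exchangeable, and $H$ is the density of its last $n-m$ coordinates with respect to $\nu^{n-m}$. Let $d_j$ be the relative entropy of a $j$-dimensional marginal of $\mu$ with respect to $\nu^j$. Then $d_0=0$ and $d_n=\ln(1/y)$.

By the chain rule, $d_{j+1}-d_j$ is the $\mu$-average of the relative entropy, with respect to $\nu$, of the conditional law of $Y_{j+1}$ given $Y_1,\dots,Y_j$. By convexity of relative entropy, removing $Y_1$ from the conditioning cannot increase this average. By exchangeability, the result is $d_j-d_{j-1}$. So $d_j$ is convex in $j$, and
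\[
\E[H\ln H]=d_{n-m}\le\Bigl(1-\frac mn\Bigr)d_n\le\ln\frac nm\,\ln\frac1y.\qedhere
\]
\end{proof}

\begin{lemma}\label{logratio}
For $m<n$ and $0<y<1$,
\[
\E\Bigl[\ln^+\frac{p_m}{p_n};\,p_n\le y\Bigr]\le y\Bigl(1+\ln\frac nm\,\ln\frac1y\Bigr).
\]
\end{lemma}

\begin{proof}
Take $x=q_n(y)$ in Lemma~\ref{entropy}. Up to a null set, $\{p_n\le y\}=\{p_m\le yH\}$. The variable $p_m$ is uniform and independent of $H$. Hence
\[
\E\Bigl[\ln\frac{p_m}{p_n};\,p_n\le y\Bigr]=\E[yH\ln(yH)-yH]-(y\ln y-y)=y\,\E[H\ln H].
\]
The negative part of the integrand contributes at most $\E\ln^+(y/p_m)=y$. Now apply Lemma~\ref{entropy}.
\end{proof}

\section{Proof of Theorem \ref{finite}}\label{appfinite}

We read the increments backward and represent (\ref{cross}) as the mean of a reflected martingale. This is a form of the duality of Lindley \cite{Lind} and Siegmund \cite{Sieg76}. We then control the reflection with a convex function, in the spirit of Doob's $L\log L$ inequality.

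Put $c_b=(b-1)/\ln b$ and
\[
v(x)=\begin{cases}c_b&\text{for }0\le x\le1,\\ (x\ln x-x+b)/\ln b&\text{for }1\le x\le b,\\ x&\text{for }x\ge b.\end{cases}
\]
This function is convex and continuously differentiable, and
\begin{equation}\label{vprop}
x\le v(x)\le x+c_b,\qquad 0\le v(x)-xv'(x)\le c_b.
\end{equation}

\begin{lemma}\label{step}
If $x>0$, $H\ge0$ and $\E H=1$, then
\[
\E v(xH)\le v(x)+\frac{\min\{b-1,\ b\,\E\psi(H)\}}{\ln b}.
\]
\end{lemma}

\begin{proof}
The bound with $b-1$ follows from (\ref{vprop}). For the other bound, Taylor's formula gives
\[
v(xh)-v(x)-xv'(x)(h-1)=\frac1{\ln b}\int\frac{|xh-u|}{u}\,du,
\]
where the integral is over the points of $(1,b)$ that lie between $x$ and $xh$. If $x\le b$, the integral is at most $x\psi(h)\le b\psi(h)$. If $x>b$ and $xh\ge b$, it vanishes. If $x>b>xh$, it is at most $b\psi(xh/b)$, and this is at most $b\psi(h)$ because $\psi$ decreases on $[0,1]$. Set $h=H$ and take expectations.
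\end{proof}

We now prove the theorem. Define
\[
Q_\ell=\min_{\ell\le j\le s}\bigl\{q_{n_j}(\alpha_j)-(S_{n_j}-S_{n_\ell})\bigr\},\qquad Z_\ell=\Gamma_{n_\ell}(Q_\ell).
\]
These variables depend only on the $Y_i$ with $i>n_\ell$. We have $Z_\ell\ge\alpha_\ell$ and $Z_s=\alpha_s$. The event in (\ref{cross}) is $\{S_{n_1}\ge Q_1\}$, so its probability is $\E Z_1$. Moreover,
\[
Z_{\ell-1}=\max\{\alpha_{\ell-1},\,Z_\ell H_\ell\},\qquad\text{where }
H_\ell=\frac{\Gamma_{n_{\ell-1}}\bigl(Q_\ell-(S_{n_\ell}-S_{n_{\ell-1}})\bigr)}{Z_\ell}.
\]
Since $Q_\ell$ is independent of $Y_1,\dots,Y_{n_\ell}$, Lemma~\ref{entropy} gives $\E[H_\ell\mid Q_\ell]=1$ and $\E[\psi(H_\ell)\mid Q_\ell]\le t_\ell$.

Let $v_\ell(z)=\alpha_\ell v(z/\alpha_\ell)$. By (\ref{vprop}), the derivative of $a\,v(z/a)$ with respect to $a$ lies in $[0,c_b]$. Hence $v_{\ell-1}\le v_\ell+c_b(\alpha_{\ell-1}-\alpha_\ell)^+$. Also, $v_{\ell-1}$ is constant on $[0,\alpha_{\ell-1}]$. By Lemma~\ref{step},
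\begin{align*}
\E v_{\ell-1}(Z_{\ell-1})&=\E v_{\ell-1}(Z_\ell H_\ell)\\
&\le\E v_\ell(Z_\ell)+c_b(\alpha_{\ell-1}-\alpha_\ell)^++\frac{\alpha_\ell\min\{b-1,\,b\,t_\ell\}}{\ln b}.
\end{align*}
Sum over $\ell$, and use $Z_1\le v_1(Z_1)$, $v_s(Z_s)=c_b\alpha_s$ and
\[
\alpha_s+\sum_{\ell=2}^s(\alpha_{\ell-1}-\alpha_\ell)^+=\alpha_1+\sum_{\ell=2}^s(\alpha_\ell-\alpha_{\ell-1})^+.
\]
This gives $\E Z_1\le B$. The bounds (\ref{simple}) follow from $\sum_{\ell\ge2}t_\ell=L\ln R$ and $\min\{e-1,et\}\le4(1-e^{-t})$. \qed

\section{Proof of Theorem \ref{sharp}}\label{appsharp}

To reach the sharp constant we use the symmetry of the sum a second time. It shows that $1/p_n$ is almost a supermartingale over a short range of sample sizes.

\begin{lemma}\label{block}
Let $1\le j\le m$, $y=\Gamma_m(x)>0$ and $r>0$. Let $D\subseteq\mathbb R^j$ be a Borel set on which $\Gamma_{m+j}(x+z_1+\dots+z_j)\le r$. Then
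\[
\frac yr\,\Pr\{(Y_1,\dots,Y_j)\in D\}\le\Pr\{(Y_1,\dots,Y_j)\in D\mid S_m\ge x\}+\frac jm.
\]
\end{lemma}

\begin{proof}
Denote the unconditional probability by $\pi$ and the conditional one by $\pi'$. We may assume that $\pi>0$. Let $M=\lfloor m/j\rfloor$, and choose $M+1$ disjoint blocks of length $j$ among $Y_1,\dots,Y_{m+j}$. Let $C_i$ be the event that block $i$ lies in $D$ and that the other $m$ variables have sum at least $x$. Then $\Pr(C_i)=\pi y$, and $\Pr(C_i\cap C_{i'})\le\pi y\pi'$ for $i\ne i'$. Each $C_i$ implies $p_{m+j}\le r$. The second-moment inequality of Chung and Erd\H{o}s \cite{CE}, which follows from the Cauchy--Schwarz inequality, gives
\[
r\ge\Pr\Bigl(\bigcup_iC_i\Bigr)\ge\frac{\bigl(\sum_i\Pr(C_i)\bigr)^2}{\sum_{i,i'}\Pr(C_i\cap C_{i'})}\ge\frac{(M+1)\pi y}{1+M\pi'}.
\]
Hence $\pi y/r\le\pi'+1/(M+1)\le\pi'+j/m$.
\end{proof}

\begin{lemma}\label{window}
Fix $K>0$ and an integer $k\ge1$, and put $K'=K+2+\ln(K+1)$. Then
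\[
\limsup_{\alpha\to0}\ \sup\ \frac1\alpha\Pr\{p_{n_\ell}\le\alpha\text{ for some }\ell\le k\}\le1+g(k-1,K').
\]
The supremum is over all atomless laws and all $n_1<\dots<n_k$ with $L\ln(n_k/n_1)\le K$.
\end{lemma}

\begin{proof}
The case $k=1$ is trivial, so let $k\ge2$. Write $m=n_1$ and $P_\ell=p_{n_\ell}$. Let $\tau$ be the first $\ell\le k$ with $P_\ell\le\alpha$, with $\tau=\infty$ if there is none. Put $\sigma=\min\{\tau,k\}$ and $w=\Pr\{\tau\le k\}/\alpha$. By Appendix~\ref{appfinite},
\begin{equation}\label{wbound}
1+w\le e(K+1).
\end{equation}
Fix $U>1$. Let $\alpha$ be so small that $\alpha e^U<1$ and $e^{K/L}\le2$. In particular, $n_k\le2m$.

\medskip
\emph{Step 1: an approximate supermartingale inequality.} Put $\eta=L^{-1/2}$, $N=\lceil2U/\eta\rceil$ and $r_i=\alpha e^{-U+i\eta}$. Condition on $S_m=x$, where $y=\Gamma_m(x)>\alpha$. For $2\le\ell\le k$ and $1\le i\le N$, the event $\{\sigma=\ell,\ r_{i-1}<P_\ell\le r_i\}$ then takes the form $\{(Y_{m+1},\dots,Y_{n_\ell})\in D_{\ell,i}\}$.

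Apply Lemma~\ref{block} to $D_{\ell,i}$, with $j=n_\ell-m$ and $r=r_i$. The sets $D_{\ell,i}$ define disjoint cylinders in $\mathbb R^m$. The conditional probabilities in that lemma therefore sum to at most $1$. On the event indexed by $(\ell,i)$ we have $1/P_\ell\le e^\eta/r_i$. Summing, we obtain
\begin{equation}\label{super}
y\,\E\bigl[P_\sigma^{-1};\ \alpha e^{-U}<P_\sigma\le\alpha e^U\bigm|S_m=x\bigr]\le\lambda,\qquad
\lambda=e^\eta\bigl[1+kN(e^{K/L}-1)\bigr].
\end{equation}
For fixed $k$, $K$ and $U$, we have $\lambda\to1$ as $\alpha\to0$.

\medskip
\emph{Step 2: choice of a cutoff.} For $0\le u\le U$, let $f(u)=\E[P_k^{-1};\ \alpha<P_k\le\alpha e^u<P_1]$. By Fubini's theorem,
\[
\int_0^Uf(u)\,du\le\E\Bigl[\frac1{P_k}\ln^+\frac{P_1}{P_k};\ \alpha<P_k\le\alpha e^U\Bigr]\le(K+1)(1+U).
\]
For the last inequality, write $1/P_k=1/(\alpha e^U)+\int_{P_k}^{\alpha e^U}y^{-2}\,dy$ and apply Lemma~\ref{logratio} for $y\in[\alpha,\alpha e^U]$. Hence we can fix $u\in[\sqrt U,U]$ with
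\begin{equation}\label{fbound}
f(u)\le(K+1)\,\frac{1+U}{U-\sqrt U}.
\end{equation}

\medskip
\emph{Step 3: a joint bound on the first crossings.} Let $A=\{\alpha<P_1\le\alpha e^u\}$. For $2\le\ell\le k$, put
\[
A_\ell=A\cap\{\tau=\ell,\ P_\ell>\alpha e^{-U}\},\qquad\mu_\ell=\E[P_\ell^{-1};A_\ell].
\]
Divide (\ref{super}) by $y$ and integrate over $A$. Since $\E[P_1^{-1};A]=u$, this gives
\begin{equation}\label{budget}
\sum_{\ell=2}^k\mu_\ell+\E\bigl[P_k^{-1};\ A\cap\{\tau=\infty,\ P_k\le\alpha e^u\}\bigr]\le\lambda u.
\end{equation}
The integral of $P_k^{-1}$ over $\{\alpha<P_k\le\alpha e^u\}$ equals $u$. This event is covered by the three events
\[
A\cap\{\tau=\infty,\ P_k\le\alpha e^u\},\qquad\{\alpha<P_k\le\alpha e^u<P_1\},\qquad\{\tau\le k,\ P_k>\alpha\}.
\]
The second contributes $f(u)$. The third has probability at most $\alpha w$, and $P_k$ is uniform, so it contributes at most $\int_\alpha^{\alpha(1+w)}dy/y=\ln(1+w)$. The expectation in (\ref{budget}) is therefore at least $u-f(u)-\ln(1+w)$. By (\ref{wbound}) and (\ref{fbound}),
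\begin{equation}\label{mubound}
\sum_{\ell=2}^k\mu_\ell\le(\lambda-1)U+(K+1)\frac{1+U}{U-\sqrt U}+1+\ln(K+1).
\end{equation}

\medskip
\emph{Step 4: return to probabilities.} Write $\Pr(A_\ell)=\alpha\beta_\ell$. Since $P_\ell$ is uniform and $A_\ell\subseteq\{P_\ell\le\alpha\}$,
\[
\mu_\ell\ge\int_{\alpha(1-\beta_\ell)}^\alpha\frac{dy}y,\qquad\text{that is,}\qquad\beta_\ell\le1-e^{-\mu_\ell}.
\]
On $\{\tau=\ell\}\setminus A_\ell$, either $P_\ell\le\alpha e^{-U}$, or else $P_\ell\le\alpha$ and $\ln(P_1/P_\ell)>\sqrt U$. By Lemma~\ref{logratio} and Markov's inequality, the latter event has probability at most $\alpha(K+1)/\sqrt U$. Concavity of $1-e^{-x}$ now gives
\[
w\le1+g\Bigl(k-1,\sum_{\ell=2}^k\mu_\ell\Bigr)+k\Bigl(e^{-U}+\frac{K+1}{\sqrt U}\Bigr).
\]
Insert (\ref{mubound}). The resulting bound depends only on $k$, $K$, $U$ and $\alpha$. Let $\alpha\to0$, and then let $U\to\infty$.
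\end{proof}

The next lemma removes stages that are very close together. Its proof follows the usual argument for the L\'evy--Ottaviani inequality.

\begin{lemma}\label{thin}
Let $0<\eps<1$, $\alpha'=(1+\eps)\alpha<1$ and $\rho=\eps\,\psi\bigl(1/(1+\eps)\bigr)$. Let $\mathcal N$ and $\mathcal N'$ be finite sets of sample sizes. Suppose that for every $n\in\mathcal N$ there is $n'\in\mathcal N'$ with $0\le L\ln(n'/n)\le\rho$. Then
\[
(1-\eps)\Pr\Bigl\{\min_{n\in\mathcal N}p_n\le\alpha\Bigr\}\le\Pr\Bigl\{\min_{n\in\mathcal N'}p_n\le\alpha'\Bigr\}.
\]
\end{lemma}

\begin{proof}
Condition on the event that $n$ is the first element of $\mathcal N$ with $p_n\le\alpha$. It suffices to show that $p_{n'}\le\alpha'$ with conditional probability at least $1-\eps$. This is clear if $n'=n$. Otherwise put $x=q_{n'}(\alpha')$ and $H=\Gamma_n(x-(S_{n'}-S_n))/\alpha'$. The variable $H$ is independent of the conditioning event, and $\E\psi(H)\le\rho$ by Lemma~\ref{entropy}. By Markov's inequality, $H>1/(1+\eps)$ with probability at least $1-\eps$. In that case $\Gamma_n(x-(S_{n'}-S_n))>\alpha\ge\Gamma_n(S_n)$, so $S_{n'}>x$ and $p_{n'}\le\alpha'$.
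\end{proof}

In the proofs below it suffices to obtain, in place of $1\pm\eps$, factors that tend to $1$ as $\eps\to0$. We take $0<\eps<1$.

\subsection{Proof of Statement (I)}

The function $g$ is non-decreasing in each argument. By concavity of $1-e^{-x}$,
\begin{equation}\label{gprop}
\sum_ig(k_i,K_i)\le g\Bigl(\sum_ik_i,\sum_iK_i\Bigr),\qquad g(k,(1+\eps)K)\le(1+\eps)\,g(k,K).
\end{equation}
Choose $K$ so large that $K'+\sqrt K\le(1+\eps)K$ and $(1+\eps)\,g(1,\sqrt K)\ge1$. Then, for every $k\ge1$,
\begin{equation}\label{absorb}
1+g(k-1,K')\le(1+\eps)\,g(k,K'+\sqrt K)\le(1+\eps)^2g(k,K).
\end{equation}

Let $\rho$ and $\alpha'$ be as in Lemma~\ref{thin}, and put $J=\lceil K/\rho\rceil$. Cover $[\ln n_1,\ln n_s]$ by $\lfloor L\ln R/K\rfloor+1$ consecutive half-open windows of length $K/L$. Divide each window into $J$ equal cells. In each cell that contains some $\ln n_\ell$, retain only the last stage. Lemma~\ref{thin} applies to the original and the retained sample sizes.

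Suppose that window $i$ has $k_i\ge1$ retained stages. Then $k_i\le J$, where $J$ depends only on $\eps$. Since $\ln(1/\alpha')\le L$, Lemma~\ref{window} applies to this window at level $\alpha'$. Together with (\ref{absorb}), it shows that some retained stage in the window has $p_n\le\alpha'$ with probability at most $(1+\eps)^3\alpha'g(k_i,K)$, provided that $\alpha$ is below a threshold depending only on $\eps$.

Sum over the windows, using $\sum_ik_i\le s$ and (\ref{gprop}). By Lemma~\ref{thin}, the probability (\ref{cross}) is at most
\[
\frac{(1+\eps)^4}{1-\eps}\,\alpha\,g(s,L\ln R+K)\le\frac{(1+\eps)^4}{1-\eps}\,\alpha\,\bigl[g(s,L\ln R)+K\bigr].
\]
Since $g(s,L\ln R)=s(1-R^{-L/s})$, statement (I) follows. \qed

\subsection{Proof of Statement (II)}

Divide $1,\dots,s$, from left to right, into maximal runs on which $\max a_\ell-\min a_\ell\le\eps^2$. There are at most $V/\eps^2$ runs. Consider a run of $k$ stages. Let $\bar a$ be its largest $a_\ell$, and let $K$ be the sum of its $t_\ell$, omitting the first stage of the run.

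If $\bar a\ge\eps$, then $g(k,K)\le k\bar a$, and every $a_\ell$ in the run is at least $(1-\eps)\bar a$. If $\bar a<\eps$, then $g(k,K)\le K$, and $t_\ell=-\ln(1-a_\ell)\le a_\ell/(1-\eps)$ throughout the run. In both cases,
\[
g(k,K)\le\frac1{1-\eps}\sum_{\ell\text{ in the run}}a_\ell.
\]
The proof of (I) bounds the probability that $p_{n_\ell}\le\alpha$ somewhere in the run by $\alpha[(1+\eps)g(k,K)+C]$, with $C$ depending only on $\eps$. Summing over the runs proves (II). \qed

\subsection{Proof of Statement (III)}

Let $X_i$ have a Gamma distribution with known shape $\kappa$ and unknown scale $\theta$, and take $Y_i=X_i$. The estimator $\est_\ell=S_{n_\ell}/(\kappa n_\ell)$ satisfies (i) and (v). Define $\UU_\ell$ by $F_\ell(\est_\ell,\UU_\ell)=\alpha$. The median of a Gamma distribution is below its mean, so $\UU_\ell\ge\est_\ell$ when $\alpha\le\frac12$. Let $\LL_\ell$ be the smaller of $\est_\ell$ and the root of $G_\ell(\est_\ell,\cdot)=\alpha$. Stop at the first stage with $\UU_\ell\le1$, or at stage $s$ if there is none. This scheme satisfies (i)--(v), and
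\[
\Pr\{\UU\le1\mid\theta=1\}=\Pr\{F_\ell(\est_\ell,1)\le\alpha\text{ for some }\ell\mid\theta=1\}.
\]

Let $\kappa\to0$ with $\theta=1$. Then $X_i^\kappa$ converges in law to the uniform distribution on $(0,1)$, and
\[
\max_{i\le n}X_i^\kappa\le S_n^\kappa\le n^\kappa\max_{i\le n}X_i^\kappa.
\]
In particular, the distribution function of $S_n^\kappa$ converges uniformly to that of the maximum of $n$ independent uniform variables. Hence the vector $(F_\ell(\est_\ell,1))_{\ell\le s}$ converges in law to $\bigl(\exp(-n_\ell\min_{i\le n_\ell}E_i)\bigr)_{\ell\le s}$, where the $E_i$ are independent standard exponential variables. The limiting marginals are continuous. It follows that
\[
W\ge\Pr\Bigl(\bigcup_{\ell\le s}A_\ell\Bigr),\qquad\text{where }A_\ell=\{E_i\ge L/n_\ell\text{ for all }i\le n_\ell\}.
\]
Each $A_\ell$ has probability $\alpha$. We bound from below the probability that it is the last of these events to occur.

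Fix $\ell<s$, write $n'=n_{\ell+1}$, and define
\begin{align*}
B_\ell&=\{E_i<L/((1+\eps)n')\text{ for some }n_\ell<i\le n'\},\\
B'_\ell&=\{\text{for each }j\text{ with }n_j>(1+\eps)n',\ E_i<L/n_j\text{ for some }n'<i\le n_j\}.
\end{align*}
The events $A_\ell$, $B_\ell$ and $B'_\ell$ are independent. On their intersection, no $A_j$ with $j>\ell$ occurs.

Put $d=\ln(n'/n_\ell)$. Then $\Pr(B_\ell)=1-\exp\{-L(1-e^{-d})/(1+\eps)\}$, and $1-e^{-d}\ge d/(1+d)$. If $d\le\eps$, this gives $\Pr(B_\ell)\ge a_{\ell+1}/(1+\eps)^2$. If $d>\eps$, it gives $\Pr(B_\ell)\ge1-\alpha^{\eps/4}$.

If $B'_\ell$ fails, then it fails at some $n_j$ with $(1+\eps)^rn'<n_j\le(1+\eps)^{r+1}n'$, where $r$ is an integer and $1\le r\le\ln R/\ln(1+\eps)$. In that case,
\[
E_i\ge\frac{L}{(1+\eps)^{r+1}n'}\qquad\text{for all }n'<i\le\lfloor(1+\eps)^rn'\rfloor+1.
\]
For each $r$, this has probability at most $\exp\{-L\eps/(1+\eps)^2\}\le\alpha^{\eps/4}$. Since $\ln R\le L$, we get $\Pr(B'_\ell)\ge1-L\alpha^{\eps/4}/\ln(1+\eps)$.

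Consequently, for $\alpha$ below a threshold depending only on $\eps$,
\[
W\ge\alpha\Bigl[1+\sum_{\ell<s}\Pr(B_\ell)\Pr(B'_\ell)\Bigr]\ge\frac{\alpha s^*}{(1+\eps)^3}.
\]
This proves (III) and completes the proof of Theorem~\ref{sharp}. \qed

\section{Proof of Theorem \ref{order}}\label{apporder}

The upper bound is in (\ref{simple}). For the lower bound, let the $X_i$ be normal with mean $\theta$ and variance $1$. Let $z\ge0$ be the upper $\alpha$-quantile of the standard normal distribution. Use the limits $\overline X_{n_\ell}\mp z/\sqrt{n_\ell}$, and stop at the first stage with $\LL_\ell\ge0$, or at stage $s$ if there is none. At $\theta=0$, the event $\{\LL\ge\theta\}$ is the union of the events $\{\sqrt{n_\ell}\,\overline X_{n_\ell}\ge z\}$.

Select the first stage. Then repeatedly select the first later stage whose sample size is at least $e^{1/L}$ times the last selected one. Suppose that $k$ stages are selected. Since $a_\ell\le\min\{1,t_\ell\}$ for $\ell\ge2$, each selected stage and the unselected stages directly after it contribute at most $2$ to $s^*$. Thus $s^*\le2k$.

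Let $C_1,\dots,C_k$ be the above events at the selected stages. The corresponding standardized means have correlations $0<\rho_{ij}\le e^{-|i-j|/(2L)}$. By Plackett's identity \cite{Pla}, the derivative of a bivariate normal upper orthant probability with respect to the correlation equals the density at the corner. Hence, for $i\ne j$,
\[
\Pr(C_i\cap C_j)-\alpha^2=\int_0^{\rho_{ij}}\frac{e^{-z^2/(1+r)}}{2\pi\sqrt{1-r^2}}\,dr.
\]
For fixed $i$, at most $4L\ln(1/r)$ indices $j\ne i$ have $\rho_{ij}\ge r$. Therefore, with absolute constants $c_1$ and $c_2$,
\[
\sum_{j\ne i}\bigl[\Pr(C_i\cap C_j)-\alpha^2\bigr]
\le Le^{-z^2/2}\int_0^1\frac{\ln(1/r)}{\sqrt{1-r}}\,e^{-z^2(1-r)/4}\,dr
\le\frac{c_1Le^{-z^2/2}}{(1+z)^3}\le c_2\alpha.
\]
For the second inequality, split the integral at $r=\frac12$ and use $\ln(1/r)\le2(1-r)$ on $[\frac12,1]$. The third follows from the Mills ratio bound $e^{-z^2/2}\le\sqrt{2\pi}\,(1+z)\alpha$, which also shows that $L/(1+z)^2$ is bounded.

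The second-moment inequality now gives
\[
W\ge\Pr\Bigl(\bigcup_iC_i\Bigr)\ge\frac{k\alpha}{k\alpha+1+c_2}.
\]
Since $k\ge s^*/2$, the theorem follows. \qed

\begin{thebibliography}{99}

\bibitem{AMR} P. Armitage, C. K. McPherson and B. C. Rowe, ``Repeated significance tests on accumulating data,'' \emph{J. Roy. Statist. Soc. Ser. A}, vol. 132, pp. 235--244, 1969.

\bibitem{Chen} X. Chen, ``A new framework of multistage estimation,'' arXiv:0809.1241, first submitted 2008.

\bibitem{Chen12} X. Chen, ``Sequential estimation methods from inclusion principle,'' arXiv:1208.1056, 2012.

\bibitem{ChenChen} Z. Chen and X. Chen, ``Exact methods for multistage estimation of a binomial proportion,'' arXiv:1302.3447, 2013.

\bibitem{CE} K. L. Chung and P. Erd\H{o}s, ``On the application of the Borel--Cantelli lemma,'' \emph{Trans. Amer. Math. Soc.}, vol. 72, pp. 179--186, 1952.

\bibitem{DR} D. A. Darling and H. Robbins, ``Confidence sequences for mean, variance, and median,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 58, pp. 66--68, 1967.

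\bibitem{Gar} A. Garivier, ``Informational confidence bounds for self-normalized averages and applications,'' arXiv:1309.3376, 2013.

\bibitem{Han} T. S. Han, ``Nonnegative entropy measures of multivariate symmetric correlations,'' \emph{Information and Control}, vol. 36, pp. 133--156, 1978.

\bibitem{HRMS} S. R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon, ``Time-uniform, nonparametric, nonasymptotic confidence sequences,'' \emph{Ann. Statist.}, vol. 49, pp. 1055--1080, 2021.

\bibitem{Lind} D. V. Lindley, ``The theory of queues with a single server,'' \emph{Proc. Cambridge Philos. Soc.}, vol. 48, pp. 277--289, 1952.

\bibitem{MS} R. Miller and D. Siegmund, ``Maximally selected chi square statistics,'' \emph{Biometrics}, vol. 38, pp. 1011--1016, 1982.

\bibitem{Pla} R. L. Plackett, ``A reduction formula for normal multivariate integrals,'' \emph{Biometrika}, vol. 41, pp. 351--360, 1954.

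\bibitem{SRR} J. Shin, A. Ramdas and A. Rinaldo, ``Nonparametric iterated-logarithm extensions of the sequential generalized likelihood ratio test,'' arXiv:2010.08082, 2020.

\bibitem{Sieg76} D. Siegmund, ``The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes,'' \emph{Ann. Probab.}, vol. 4, pp. 914--924, 1976.

\bibitem{Sieg85} D. Siegmund, \emph{Sequential Analysis: Tests and Confidence Intervals}, Springer, 1985.

\bibitem{Wood} M. Woodroofe, \emph{Nonlinear Renewal Theory in Sequential Analysis}, SIAM, 1982.

\end{thebibliography}

\end{document}
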